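# A nested m-step Levenberg–Marquardt method and the Jacobian complexity of a class of ill-conditioned nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Jacobians an $m$-step method needs when the constant in the local error bound is arbitrarily small. We consider systems $F(x)=Q(x)D\Phi(x)$, where the matrix function $Q$ and the change of variables $\Phi$ are uniformly smooth and well conditioned, and $D$ is any matrix with $\|D\|\le1$. The factors are unknown to the method, and the starting point lies within a small distance, independent of $D$, of a solution. Let $\mathcal N$ be the least number of Jacobians with which a deterministic method, using $m$ function values per Jacobian, guarantees $\|F(x)\|\le\varepsilon$ in every dimension. We prove that, as $\varepsilon\to0$ and uniformly for $1\le m\le1/(2\varepsilon)$,
$$
\log_2\mathcal N=\Big(\frac12+o(1)\Big)\Big(\log_2\log_2\frac1\varepsilon\Big)^2-\frac12\big(\log_2\log_2 2m\big)^2 .
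$$
The upper bound is attained by a nested $m$-step Levenberg–Marquardt method. On the same class, the $m$-step method of Chen, Ma and Su can need $\Omega(m^{-1/3}\varepsilon^{-2/3})$ Jacobians.

*Keywords:* Nonlinear equations, Levenberg–Marquardt method, Frozen Jacobian, Local error bound, Oracle complexity

*MSC:* 65H10, 65K05, 65Y20

## 1. Introduction

We consider the system of nonlinear equations
$$
F(x)=0, \tag{1}
$$
where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J(x)$ and a nonempty solution set $X^*$. We write $\|\cdot\|$ for the 2-norm and $B(x,r)$ for a closed ball.

With $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg–Marquardt (LM) method [1, 2] takes the step
$$
d_k=-\Gamma_kF_k,\qquad \Gamma_k=(J_k^TJ_k+\lambda_kI)^{-1}J_k^T .
$$
Yamashita and Fukushima [3] proved its quadratic convergence under the local error bound
$$
\|F(x)\|\ge c\,\operatorname{dist}(x,X^*). \tag{2}
$$
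Fan [4] and Yang [5] applied $\Gamma_k$ two and three times per iteration. Chen, Ma and Su [6] apply it $m$ times,
$$
d_k^{(i)}=-\Gamma_kF(x_k^{(i)}),\qquad x_k^{(i+1)}=x_k^{(i)}+d_k^{(i)},\qquad i=0,\dots,m-1, \tag{3}
$$
starting from $x_k^{(0)}=x_k$, and obtain order $m+1$ under (2); see also Fan [7]. The purpose of freezing $\Gamma_k$ is to save Jacobians.

These orders take effect only in a neighborhood of $X^*$ that shrinks with $c$. When $c$ is small, most of the work may be done outside that neighborhood. For systems whose Jacobian is Lipschitz with constant $L$ and has singular values at least $c$, Nesterov [8] bounded this work by $O(L\|F_0\|/c^2)$ Jacobians. Yudin and Gasnikov [9] recently showed that, without further structure, no Gauss–Newton-type method does better.

A typical source of a small $c$ is a narrow curved valley. For such problems Transtrum and Sethna [10], Brooks [11] and Liu and Zhang [12] add higher-order corrections to the LM step. The iteration counts measured in [11] for orders one to four still grow like powers of the anisotropy, with exponents $0.660$, $0.392$, $0.265$ and $0.203$.

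This leads to our question: *how many Jacobians are needed when $c$ is arbitrarily small, and how many of them can $m$ frozen steps save?*

The error bound itself suggests a class on which to ask this. Near a solution, a $C^3$ map satisfies (2) exactly when
$$
F(x)=Q(x)\,D\,\Phi(x), \tag{4}
$$
where $Q(x)$ is nonsingular, $\Phi$ is a local change of variables and $D$ is a constant matrix (Lemma 3.2). We keep uniform bounds on $Q$ and $\Phi$ and let $D$ be arbitrary. Then $c$ can be arbitrarily small, the solutions need not be isolated, and the singular values need have no gap.

If $Q$ is constant and $D$ is nonsingular, Newton's method is unaffected by $D$ [13]. Conditions with a variable factor on one side of the Jacobian are also standard for ill-posed problems [14]. The difficulty in (4) comes from having variable factors on both sides.

Throughout the paper, put
$$
\ell=\log_2\log_2(1/\varepsilon),\qquad \ell_m=\log_2\log_2(2m),\qquad 1\le m\le 1/(2\varepsilon).
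$$
Suppose the starting point is within a small distance of $X^*$ that does not depend on $D$. For deterministic methods in unrestricted dimension, we show that the optimal number $\mathcal N(\varepsilon,m)$ of Jacobians satisfies
$$
\log_2\mathcal N(\varepsilon,m)=\tfrac12\big(\ell^2-\ell_m^2\big)+O(\ell\log\ell). \tag{5}
$$
For fixed $m$, this number grows more slowly than every positive power of $1/\varepsilon$ and faster than every power of $\log(1/\varepsilon)$. We know of no earlier bound of either kind for (4).

Several tools are borrowed. Centering the LM penalty at a fixed point is due to Bakushinskii [15]. Correcting toward a predicted residual is the predictor–corrector idea [16], also used in [10, 11]. The lower bound uses a resisting oracle [17], a zero-chain [18] and Fenwick's binary indexing of partial sums [19]. What we add is the nesting of correctors and a matching tree-shaped hard problem.

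Section 2 states the algorithm, and Section 3 proves its convergence and counts its Jacobians. Section 4 proves the lower bound. Section 5 compares the result with method (3).

## 2. The nested m-step Levenberg–Marquardt algorithm

After an LM step of length $\rho$, the true residual may differ from the predicted one by about $\rho^2$, which can be far above the accuracy sought. Under (4), however, the predicted residual is nearly attained at a point only $O(\rho^2)$ away. Finding that point is a problem of the original kind with a smaller radius, so we solve it recursively.

A call $\mathrm{NLM}(\hat x,y,\rho,\gamma,\theta)$ seeks $x\in B(\hat x,3\rho)$ with $\|F(x)-y\|\le\gamma$. It works in rounds, each of which reduces a bound on $\|F(x)-y\|$ by the factor $\theta$. A *free* call computes one Jacobian per round. A call *frozen at $z$* uses the stored matrix $J(z)$.

**Algorithm 2.1.** Given $x_0$, $b>0$, $\varepsilon>0$ and $m\ge1$, set $\theta_0=\sqrt b$ and compute $F(x_0)$. Return the result of the free call $\mathrm{NLM}(x_0,0,b,\varepsilon,\theta_0)$, where $\mathrm{NLM}(\hat x,y,\rho,\gamma,\theta)$ is defined as follows.

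*Step 1.* Let $\nu\ge0$ be the least integer with $\rho\le\theta_0\gamma\theta^{-\nu}$. Set $x:=\hat x$ and $i:=\nu$.

*Step 2.* If $i=0$, return $x$. Otherwise set $i:=i-1$ and $e:=\gamma\theta^{-i}$. If the call is free, set $z:=x$ and compute $J(z)$.

*Step 3.* With $J=J(z)$ and $\lambda=e^2/(16\rho^2)$, set
$$
x^+=\hat x-(J^TJ+\lambda I)^{-1}J^T\big(F(x)-y+J(\hat x-x)\big),\qquad y^+=F(x)+J(x^+-x),
$$
and compute $F(x^+)$.

*Step 4.* Set $\rho^+=\rho\theta^2/(2\theta_0)$.

- If the call is frozen or $\nu\le\log_2(2m)$, set $x:=\mathrm{NLM}(x^+,y^+,\rho^+,e/2,\theta)$, frozen at $z$.
- Otherwise set $x:=\mathrm{NLM}(x^+,y^+,\rho^+,e/2,\sqrt{\rho^+})$, as a free call.

Go to Step 2.

The point $x^+$ minimizes
$$
\varphi(x')=\|F(x)+J(x'-x)-y\|^2+\lambda\|x'-\hat x\|^2 . \tag{6}
$$
In the first round it is given by the ordinary LM step for $F-y$. Each round costs one function value, since $F$ is already known at every returned point. In contrast to (3), the parameter $\lambda$ changes while the Jacobian is frozen. One singular value decomposition of $J(z)$ serves all its values.

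## 3. The local convergence

Fix $L\ge3$. In this section, $C$ denotes constants that depend only on $L$.

**Assumption 3.1.** (a) On $B(x_0,1)$, the factorization (4) holds with $\|D\|\le1$ and continuously differentiable $Q$ and $\Phi$. The norms of $Q$, $Q^{-1}$, $Q'$, $\Phi'$ and $(\Phi')^{-1}$ are at most $L$, and $Q'$ and $\Phi'$ are Lipschitz with constant $L$.

(b) $\operatorname{dist}(x_0,X^*)\le b\le1/4$.

Since $D\Phi$ vanishes at a solution, the assumption gives $\|J(x)\|\le C$ on $B(x_0,1)$. The next lemma relates it to the error bound.

**Lemma 3.2.** *(a) Under Assumption 3.1, let $D\ne0$ have least positive singular value $\sigma$. Then (2) holds with $c=\sigma/L^2$ near each solution interior to $B(x_0,1)$.*

*(b) If $F$ is $C^3$ and satisfies (2) near $x^*\in X^*$, then (4) holds near $x^*$ with $Q,\Phi\in C^2$ and with $Q$ and $\Phi'$ nonsingular.*

**Proof.** (a) We have $\|F(x)\|\ge(\sigma/L)\operatorname{dist}(\Phi(x),\ker D)$, and $\Phi$ has a local inverse with Lipschitz constant $L$.

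(b) Let $J(x^*)=U_1\Sigma_1V_1^T$ be a compact singular value decomposition. Complete $U=(U_1,U_2)$ and $(V_1,V_2)$ to orthogonal matrices. Then
$$
(u,w)=\Phi(x)=\big(U_1^TF(x),\,V_2^T(x-x^*)\big)
$$
are local $C^3$ coordinates, in which $U^TF=(u,g(u,w))$ with $g'(0)=0$.

The error bound holds in these coordinates with some $c'>0$. For small $w$, a nearest zero to $(0,w)$ has the form $(0,w')$, and
$$
c'\|w-w'\|\le\|g(0,w)-g(0,w')\|\le\tfrac12c'\|w-w'\| .
$$
Hence $g(0,w)=0$. So $g=Hu$, where $H=\int_0^1\partial_ug(su,w)\,ds$ is $C^2$. Take $Q=U\begin{pmatrix}I&0\\H&I\end{pmatrix}$ and $D=\operatorname{diag}(I,0)$. ∎

The bounds on the factors in (b) depend on $F$. Our estimates are uniform over families that share the same $L$.

### 3.1. Properties of the trial step

**Lemma 3.3.** *Let Assumption 3.1 hold, and let $z,x,x'\in B(x_0,1)$ satisfy $\|x-z\|,\|x'-z\|\le\tau\le1/(2L^2)$. Put*
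$$
w(x')=\Phi'(z)^{-1}\big(\Phi(x')-\Phi(x)\big),\qquad \Delta=F(x')-F(x),\qquad J=J(z).
$$
*Then $\|w(x')-(x'-x)\|\le C\tau\|x'-x\|$ and*
$$
\|\Delta-Jw(x')\|\le C\tau\min\{\|\Delta\|,\|Jw(x')\|\}+C\big(\|F(x)\|+\|F(z)\|\big)\|x'-x\| .
$$

**Proof.** The first estimate follows by integrating $\Phi'(z)^{-1}\Phi'-I$ along the segment from $x$ to $x'$.

Write $w=w(x')$ and $A=Q(z)D\Phi'(z)$. From (4),
$$
\Delta=Q(x')Q(z)^{-1}Aw+\big(Q(x')-Q(x)\big)Q(x)^{-1}F(x),
$$
$$
(J-A)w=\big(Q'(z)w\big)Q(z)^{-1}F(z).
$$
Therefore $\Delta=(I+E)Jw+r$, where $E=Q(x')Q(z)^{-1}-I$ and
$$
\|E\|\le L^2\tau\le\tfrac12,\qquad \|r\|\le C\big(\|F(x)\|+\|F(z)\|\big)\|x'-x\| .
$$
This gives the second estimate with $\|Jw\|$ in place of the minimum. Since $\|Jw\|\le2\|\Delta\|+2\|r\|$, it also holds with $\|\Delta\|$. ∎

A call is *admissible* if the following conditions hold.

- (A1) $\theta\le\theta_0$, $\rho\le\theta^2$ and $B(\hat x,4\rho)\subset B(x_0,1)$.
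- (A2) Some $\bar x\in B(\hat x,\rho)$ satisfies $\|F(\bar x)-y\|\le\gamma/16$.
- (A3) $\rho\|y\|\le\theta_0\gamma$.
- (A4) If the call is frozen at $z$, then $z\in B(x_0,1)$, $B(\hat x,4\rho)\subset B(z,8\theta^2)$ and $\rho\|F(z)\|\le\theta_0\gamma$.

The initial call is admissible by Assumption 3.1(b).

**Lemma 3.4.** *There is $b_0\in(0,1/4]$, depending only on $L$, with the following property. If Assumption 3.1 holds with $b\le b_0$, then every admissible call returns a point $x\in B(\hat x,3\rho)$ with $\|F(x)-y\|\le\gamma$.*

**Proof.** From a call to any of its subcalls, the ratio $\rho/\gamma$ is multiplied by at most $\theta^2/\theta_0\le\frac12$. A call with $\rho/\gamma\le\theta_0$ has no rounds. So the recursion is finite, and we may use induction on its depth. Each absorption of a constant $C$ below only requires $\theta_0$ to be small in terms of $L$.

By (A2) and Step 1,
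$$
\|F(\hat x)-y\|\le C\rho+\gamma/16\le\gamma\theta^{-\nu}.
$$
This settles the case $\nu=0$. It remains to show that a round which starts with
$$
x\in B(\hat x,3\rho),\qquad \|F(x)-y\|\le e/\theta
$$
ends with $x\in B(\hat x,3\rho)$ and $\|F(x)-y\|\le e$.

Since $e\ge\gamma$, (A1) and (A3) give $\rho\|F(x)\|\le2\theta_0e$. In a free call $z=x$, and in a frozen call (A4) applies. In both cases,
$$
B(\hat x,4\rho)\subset B(z,8\theta^2),\qquad \rho\|F(z)\|\le2\theta_0e . \tag{7}
$$
By Lemma 3.3, every $x'\in B(\hat x,4\rho)$ therefore satisfies
$$
\|w(x')-(x'-x)\|\le C\theta^2\rho, \tag{8}
$$
$$
\|F(x')-F(x)-Jw(x')\|\le C\theta^2\min\{\|F(x')-F(x)\|,\|Jw(x')\|\}+C\theta_0e . \tag{9}
$$

First take $x'=\bar x$. Since $\|F(\bar x)-F(x)\|\le2e/\theta$, we obtain
$$
\|F(x)+Jw(\bar x)-y\|\le\frac e{16}+C\theta_0e\le\frac e4,\qquad \|x+w(\bar x)-\hat x\|\le\frac32\rho .
$$
Thus $\varphi(x^+)\le\varphi(x+w(\bar x))\le e^2/16+9e^2/64<e^2/4$. By (6),
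$$
\|y^+-y\|\le e/2,\qquad \|x^+-\hat x\|\le2\rho . \tag{10}
$$

Next we check that the subcall is admissible. We have $\rho^+\le\theta_0\rho/2\le\rho/4$, so
$$
B(x^+,4\rho^+)\subset B(\hat x,3\rho). \tag{11}
$$
Together with Step 4, this gives (A1). From (7), (10) and (A3),
$$
\rho^+\|y^+\|\le\frac{\theta_0}2\Big(\theta_0e+\frac{\rho e}2\Big)\le\frac{\theta_0e}2,\qquad \rho^+\|F(z)\|\le\theta_0^2e\le\frac{\theta_0e}2 .
$$
With (7) and (11), these give (A3) and (A4).

For (A2), consider the continuous map
$$
x'\mapsto x^+-\big(w(x')-(x'-x)\big).
$$
It sends $B(x^+,\rho^+)$ into itself, by (8) and $C\theta^2\rho\le\rho^+$. By Brouwer's theorem it has a fixed point $\bar x^+$, which satisfies $w(\bar x^+)=x^+-x$. Then $Jw(\bar x^+)=y^+-F(x)$ has norm at most $2e/\theta$, and (9) yields
$$
\|F(\bar x^+)-y^+\|\le C\theta_0e\le e/32 .
$$
This is (A2) for the tolerance $e/2$.

By induction, the subcall returns a point of $B(x^+,3\rho^+)$ at which $\|F-y^+\|\le e/2$. The claim follows from (10) and (11). ∎

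### 3.2. Number of Jacobian calculations

**Theorem 3.5.** *Let Assumption 3.1 hold with $b\le b_0$, and let $\varepsilon\le1/4$ and $1\le m\le1/(2\varepsilon)$. Then Algorithm 2.1 returns $x$ with $\|F(x)\|\le\varepsilon$. Its numbers $\mathrm{NJ}$ of Jacobians and $\mathrm{NF}$ of function values satisfy*
$$
\mathrm{NJ}\le2^{\frac12(\ell^2-\ell_m^2)+O(\ell)},\qquad \mathrm{NF}\le m\,\mathrm{NJ}+1,
$$
*with an absolute constant in the $O$-term.*

**Proof.** The accuracy follows from Lemma 3.4.

Consider a frozen subcall made in round $i$ of a call with $\nu$ rounds. It keeps the same $\theta$, and
$$
\frac{\rho^+}{\theta_0e/2}=\frac{\theta^2}{\theta_0}\,\theta^i\,\frac{\rho}{\theta_0\gamma}\le\theta^{-(\nu-1-i)} .
$$
So it has at most $\nu-1-i$ rounds. By induction, a frozen call with $\nu$ rounds uses at most $\sum_{i=0}^{\nu-1}2^{\nu-1-i}=2^\nu-1$ function values, subcalls included.

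A free call freezes its subcalls only if $2^{\nu-1}\le m$. Each Jacobian therefore serves at most $m$ steps, which proves the bound on $\mathrm{NF}$.

A free call at depth $l$ has $\theta^2=\rho=\rho_l$, where $\rho_0=\theta_0^2$ and $\rho_{l+1}=\rho_l^2/(2\theta_0)$. Hence
$$
\rho_l=2\theta_0(\theta_0/2)^{2^l}\le4^{-2^l},\qquad \theta\le2^{-2^l}.
$$
Put $k_1=\lceil\ell\rceil$ and $k_0=\lfloor\ell_m\rfloor$. Every call has $\rho/(\theta_0\gamma)\le1/\varepsilon\le2^{2^{k_1}}$. So a free call at depth $l\le k_1$ has at most $2^{k_1-l}$ rounds.

At depth $k_1-k_0$ this number is at most $\log_2(2m)$, and all deeper calls are frozen. Consequently,
$$
\mathrm{NJ}\le\sum_{l=0}^{k_1-k_0}\prod_{j=0}^l2^{k_1-j}\le(k_1+1)\,2^{k_0+(k_0+1)+\dots+k_1},
$$
which is the stated bound. ∎

## 4. The lower bound

Fix $L\ge3$ and $0<b\le b_0$. A *deterministic method* receives $n$, $x_0$, $\varepsilon$, $m$, $L$ and $b$. It asks for $F$ or $J$ at arbitrary points and then outputs a point. Every choice may depend on all previous answers.

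Let $\mathcal N(\varepsilon,m)$ be the least integer $N\ge1$ for which some such method, limited to $N$ Jacobians and $mN+1$ function values, outputs $x$ with $\|F(x)\|\le\varepsilon$ for every problem satisfying Assumption 3.1, in every dimension. The evaluations may come in any order.

We construct a system whose variables must be discovered in a fixed order. A variable can be hidden by $\Phi$, at the price of a smaller amplitude, or by $Q$, at the price of a smaller residual. A tree lets us use the two mechanisms alternately.

### 4.1. Construction of the hard problem

Let $\varepsilon$ be small, and put
$$
a=\lfloor\ell-5\log_2\ell\rfloor,\quad q=\lceil\log_2m\rceil,\quad M=2^q,\quad \beta=\lceil\log_2(q+1)\rceil,\quad d=a-\beta .
$$
Note that $\beta\le\ell_m+2$. We assume $d\ge1$ until Theorem 4.3.

*Indices.* Take an ordered tree with its root at level $0$, in which each node of level $l-1$ has $N_l=2^{a-l}$ children, for $1\le l\le d$. To each node $i$ of level $d$, attach a *string* of further indices $(i,1),\dots,(i,M)$. The number $S$ of strings satisfies
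$$
\log_2S=\sum_{l=1}^d(a-l)\ge\tfrac12(\ell^2-\ell_m^2)-O(\ell\log\ell). \tag{12}
$$
Order the indices depth first, with each node before its children or its string. Every index $j$ other than the root carries a variable $u_j$. We set $u_{\rm root}=1$ and $u_{i,0}=1$.

For a tree node $j$ that is not a first child, let $\pi(j)=(i_1,\dots,i_r)$ be the following path. It starts at the preceding sibling of $j$, passes through last children down to a node $i$ of level $d$, and ends with $(i,M)$. Thus $i_r$ immediately precedes $j$. We assign level $d+1$ to $(i,M)$. For a first child, $\pi(j)$ is empty.

*Equations.* Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$
K=2^{a+1}+4,\qquad \alpha_k(u)=\chi(Ku-k-1)\quad(0\le k\le2^a),\qquad \xi=\alpha_{2^a}.
$$
These cutoffs vanish near $0$ and equal $1$ on $[\frac12,\infty)$. Moreover,
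$$
\alpha_k(u)\ne0\ \text{ and }\ k'<k\quad\Longrightarrow\quad\alpha_{k'}(u)=1 . \tag{13}
$$
Note that $N_l<2^a$ and $q<2^a$.

If the tree node $j$ is the $k$th child of $p$, define
$$
f_j=u_j-\alpha_k(u_p)\prod_{i\in\pi(j)}\xi(u_i),\qquad \phi_j=u_j-\alpha_k(u_p).
$$
Let $2^{v(k)}$ be the largest power of two dividing $k$. On strings, define
$$
f_{i,k}=u_{i,k}-\alpha_{v(k)}(u_i)\,u_{i,k-1},\qquad \phi_{i,k}=u_{i,k}-\alpha_{v(k)}(u_i)\,u_{i,k-2^{v(k)}} .
$$

*Scales.* Put $\eta=2^{-\ell^3}$, $r_0=1$, $r_{l+1}=\eta r_l^2$ and $t=r_{d+1}$. Define
$$
\Omega_{d+1}=t^{2q+1},\qquad \Omega_l=\Omega_{l+1}\,r_{l+2}^{N_l}\quad(l=d,\dots,1).
$$
Each index $j$ receives an amplitude $A_j$ and a weight $\omega_j$, as in the table. Here $s(k)$ is the number of ones in the binary expansion of $k$.

| Index $j$ | $A_j$ | $\omega_j$ |
|---|---|---|
| $k$th child at level $l\le d$ | $r_l$ | $\Omega_{l+1}\,r_{l+2}^{\,k}$ |
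| string index $(i,k)$ | $t^{s(k)}$ | $t^{q+1+v(k)}$ |

In particular, a last child at level $l$ has weight $\Omega_l$, and $(i,M)$ has amplitude $r_{d+1}$ and weight $\Omega_{d+1}$.

Finally, with $u_j=x_j/A_j$, set
$$
F_j(x)=\omega_jf_j(u),\qquad \Phi_j(x)=A_j\phi_j(u),\qquad D=\operatorname{diag}(\omega_j/A_j).
$$
The starting point is the origin.

We have $\Omega_1\le\omega_j\le A_j\le1$ for all $j$. Since $\log_2(1/r_l)\le\ell^32^l$ and $q+1\le2^\beta$,
$$
\log_2\frac{2M}{\Omega_1}\le2^a+\ell^3\Big((2q+1)2^{d+1}+\sum_{l=1}^dN_l2^{l+2}\Big)\le2^a+\ell^3(d+1)2^{a+2}\le\frac{5\cdot2^\ell}{\ell}.
$$
For small $\varepsilon$ it follows that
$$
\Omega_1/(2M)>\varepsilon,\qquad \varepsilon<D_{jj}\le1 . \tag{14}
$$

### 4.2. Properties of the hard problem

**Lemma 4.1.** *We have $F=QD\Phi$ with a $C^\infty$ matrix function $Q$. On $B(0,1)$, the maps $Q-I$ and $\Phi-\mathrm{id}$ and their first two derivatives tend to zero as $\varepsilon\to0$, uniformly in $m$. In particular, Assumption 3.1 holds for all small $\varepsilon$.*

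**Proof.** We first express $f$ in terms of $\phi$.

Let $j$ be the $k$th child of $p$. If $k=1$, then $f_j=\phi_j$. Otherwise let $\pi(j)=(i_1,\dots,i_r)$, and put $P_s=\alpha_k(u_p)\prod_{s'<s}\xi(u_{i_{s'}})$. Telescoping gives
$$
f_j-\phi_j=\sum_{s=1}^rP_s\big(1-\xi(u_{i_s})\big).
$$
Wherever $P_s\ne0$, (13) shows that $\phi_{i_s}=u_{i_s}-1$. Let $h(u)=(1-\xi(u))/(u-1)$, with $h=0$ for $u\ge\frac12$. This function is smooth, and
$$
f_j=\phi_j+\sum_{s=1}^rP_s\,h(u_{i_s})\,\phi_{i_s}. \tag{15}
$$

Now take a string index $(i,k)$. For $0\le s<v(k)$ we have $v(k-2^s)=s$. Wherever $\alpha_{v(k)}(u_i)\ne0$, (13) gives $\phi_{i,k-2^s}=u_{i,k-2^s}-u_{i,k-2^{s+1}}$. These differences telescope, so
$$
f_{i,k}=\phi_{i,k}-\alpha_{v(k)}(u_i)\sum_{0\le s<v(k)}\phi_{i,k-2^s}. \tag{16}
$$

Write (15) and (16) as $f=(I+E)\phi$. Then $F=QD\Phi$ with $(Q-I)_{jj'}=\omega_jE_{jj'}/\omega_{j'}$.

We next split $\Phi-\mathrm{id}$ and $Q-I$ into four kinds of terms.

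1. A tree node of level $l$ contributes $-r_l\,\alpha_k(u_p)$ to $\Phi-\mathrm{id}$. Here $u_p=x_p/r_{l-1}$, or $u_p=1$ if $l=1$.

2. In the string of $i$, we have $\Phi_{i,k}-x_{i,k}=-t\,\alpha_{v(k)}(x_i/r_d)\,x_{i,k-2^{v(k)}}$, where $x_{i,0}=1$. Group the components with the same $v(k)$. Each group is $t\,\alpha_v(x_i/r_d)$ times an affine map whose value and derivative are bounded by $2$ on $B(0,1)$.

3. Group the entries of $Q-I$ arising from (16) by the string and the pair $(v(k),s)$. Each group is $-t^{v-s}\alpha_v(x_i/r_d)$ times a partial permutation matrix, and $v-s\ge1$.

4. An entry arising from (15) is $(\omega_j/\omega_{i_s})P_sh(u_{i_s})$. If $i_s$ has level $l'$, all variables in it have amplitude at least $r_{l'}$. Also $\omega_j/\omega_{i_s}\le r_{l'+1}$. Indeed, for $s=1$ the ratio is $r_{l'+2}$. For $s>1$ we have $\omega_{i_s}=\Omega_{l'}$, while every tree node of level below $l'$ has weight at most $\Omega_{l'}r_{l'+1}$.

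In each term, then, there is an $l$ such that the coefficient is at most $r_{l+1}=\eta r_l^2$ and the cutoffs involve only variables of amplitude at least $r_l$. A term has at most $d+2$ factors $\alpha_k$, $\xi$ or $h$, of which at most one is $h$, and $|h|\le2$. So the term and its first two derivatives are $O((d+2)^2K^2\eta)$ on $B(0,1)$.

There are at most $dS$ tree nodes besides the root, and each accounts for $O(d+(q+1)^2)$ terms. The sum of all the bounds is therefore $2^{O(\ell^2)}\eta$, which tends to zero.

Together with (14), this gives Assumption 3.1(a). For small $\varepsilon$, the map $\mathrm{id}-\Phi$ sends $B(0,b)$ into itself. Its fixed point is a zero of $F$, which gives (b). ∎

**Lemma 4.2.** *Put $g_j=u_j-f_j$.*

*(a) The function $g_j$ depends only on variables that precede $j$.*

*(b) Suppose that $u_j$ and all later variables are zero, and let $j'$ be later than $j$. Then $g_{j'}(u)=0$. Unless $j$ and $j'$ lie in the same string, $g_{j'}$ vanishes in a neighborhood of $u$.*

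*(c) If the last variable is zero, then $\|F(x)\|>\varepsilon$.*

**Proof.** Part (a) follows from the definitions.

For (b), first let $j'$ be a tree node. Then $g_{j'}$ contains a cutoff of the immediately preceding variable, and that variable is zero. Next let $j'=(i,k)$. If $j$ is not in this string, then $u_i=0$ and the factor $\alpha_{v(k)}(u_i)$ vanishes nearby. If $j$ is in this string, then $k\ge2$ and $u_{i,k-1}=0$.

For (c), suppose $\|F(x)\|\le\varepsilon$. By (14), $|f_j|\le1/(2M)$ for all $j$. We show by induction along the order that every $u_j\ge\frac12$. If this holds before $j$, then all cutoffs in $f_j$ equal $1$. For a tree node we get $u_j=1+f_j\ge\frac12$. For a string index we get
$$
u_{i,k}=1+f_{i,1}+\dots+f_{i,k}\ge1-k/(2M)\ge\tfrac12 .
$$
So the last variable is not zero. ∎

### 4.3. Optimality of the nested algorithm

**Theorem 4.3.** *Fix $L\ge3$ and $0<b\le b_0$. As $\varepsilon\to0$, uniformly for $1\le m\le1/(2\varepsilon)$,*
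$$
\tfrac12(\ell^2-\ell_m^2)-O(\ell\log\ell)\ \le\ \log_2\mathcal N(\varepsilon,m)\ \le\ \tfrac12(\ell^2-\ell_m^2)+O(\ell).
$$
*The lower bound holds even if $F$ is $C^\infty$ and $D$ is a nonsingular diagonal matrix, known to the method, with condition number at most $1/\varepsilon$.*

**Proof.** The upper bound is Theorem 3.5.

If $d\le0$, then $\ell-\ell_m=O(\log\ell)$, and the lower bound follows from $\mathcal N\ge1$. So let $d\ge1$. By (12), it suffices to defeat any method limited to $N$ Jacobians and $mN+1$ function values, where $2N+1<S$.

Replace each variable $x_j$ by a block $X_j$ of $(m+1)N+3$ variables. Given a unit vector $v_j$ in each block, let $V$ have the orthonormal columns $v_j$. Let $\widehat D$ act as $D_{jj}I$ on block $j$, and define
$$
\widehat F(X)=VF(V^TX)+\widehat D(I-VV^T)X .
$$
Since $\widehat DV=VD$, we have $\widehat F=\widehat Q\widehat D\widehat\Phi$, where
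$$
\widehat Q=I+V\big(Q(V^TX)-I\big)V^T,\qquad \widehat\Phi=X+V\big(\Phi(V^TX)-V^TX\big).
$$
By Lemma 4.1, $\widehat F$ satisfies Assumption 3.1 at the origin for every choice of the $v_j$. Its $j$th block is
$$
D_{jj}X_j-\omega_jg_j(u)\,v_j,\qquad u_j=v_j^TX_j/A_j . \tag{17}
$$

We choose the vectors $v_j$ in order while the method runs. Each is taken orthogonal to the corresponding block of all queries made so far, including the current one. The blocks are large enough to allow this.

At a query, let $j$ be the first index whose vector is not yet chosen.

- For a function value, choose $v_j$.
- For a Jacobian, choose $v_j$ and, if $j$ lies in a string, all remaining vectors of that string.

Whatever vectors are chosen later, $u_j$ and all later variables vanish at this query. By (17) and Lemma 4.2(a), (b), the answer depends only on the vectors chosen so far. Hence all answers agree with the final map $\widehat F$.

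A Jacobian query chooses vectors in at most one string. A string completed without such a query takes $M\ge m$ function values. The number of completed strings is therefore at most
$$
N+(mN+1)/M\le2N+1<S .
$$
So the last vector is still unchosen when the method outputs a point $X$.

Choose all remaining vectors orthogonal to the queries and to $X$. The last variable then vanishes at $X$, and Lemma 4.2(c) gives $\|\widehat F(X)\|\ge\|F(V^TX)\|>\varepsilon$. The matrix $\widehat D$ was fixed in advance, and its condition number is bounded by (14). ∎

## 5. Comparison with the m-step Levenberg–Marquardt algorithm

The algorithm of [6] accepts the step $s_k=\sum_id_k^{(i)}$ from (3) when
$$
\|F_k\|^2-\|F(x_k+s_k)\|^2\ge p_0\,\mathrm{Pred}_k,
$$
where $0<p_0<1$ and
$$
\mathrm{Pred}_k=\sum_{i=0}^{m-1}\Big(\|F(x_k^{(i)})\|^2-\|F(x_k^{(i)})+J_kd_k^{(i)}\|^2\Big).
$$
On a scaled Rosenbrock problem, this test alone forces a polynomial number of Jacobians.

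**Proposition 5.1.** *Let $b\le1/4$ and $\varepsilon\le b/4$, and consider*
$$
F(\zeta_1,\zeta_2)=\Big(\zeta_2-\zeta_1^2,\ \frac{4\varepsilon}b\Big(\zeta_1-\frac b2\Big)\Big),\qquad x_0=0 .
$$
*This problem satisfies Assumption 3.1 with $L=3$. For any positive parameters $\lambda_k$, the algorithm of [6] needs at least*
$$
\Big(\frac{p_0}m\Big)^{1/3}\Big(\frac{b^2}{48\,\varepsilon}\Big)^{2/3}
$$
*accepted iterations, and so at least as many Jacobians, to reach $\|F_k\|\le\varepsilon$.*

**Proof.** The assumption holds with $Q=I$, $D=\operatorname{diag}(1,4\varepsilon/b)$ and the solution $(b/2,b^2/4)$.

Each term of $\mathrm{Pred}_k$ equals $\|J_kd_k^{(i)}\|^2+2\lambda_k\|d_k^{(i)}\|^2$. Hence $\|J_ks_k\|^2\le m\,\mathrm{Pred}_k$. Suppose the tolerance is reached after $N$ accepted steps. Since $\|F_0\|=2\varepsilon$, summing over these steps gives
$$
\sum\|J_ks_k\|^2\le4m\varepsilon^2/p_0 .
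$$

Let $t_k$ be the first component of $s_k$. In an accepted step, the first component of $F$ changes by $(J_ks_k)_1-t_k^2$. It starts at zero and ends with modulus at most $\varepsilon$. Thus
$$
\sum t_k^2\le\varepsilon+\sum\|J_ks_k\|\le3\varepsilon\sqrt{mN/p_0}.
$$
The second component of $F$ forces $\sum t_k\ge b/4$, so $\sum t_k^2\ge b^2/(16N)$. The two estimates give the result. ∎

## 6. Conclusions

For systems satisfying Assumption 3.1 with small $b$, formula (5) gives the number of Jacobians needed uniformly in the error bound constant, up to a factor $2^{O(\ell\log\ell)}$. For fixed $m$ this number is
$$
\big(\log_2(1/\varepsilon)\big)^{(1/2+o(1))\log_2\log_2(1/\varepsilon)} .
$$
The formula also measures what freezing can save. If $\log_2(2m)$ is of order $(\log_2(1/\varepsilon))^s$ with $0<s<1$, the leading term of $\log_2\mathcal N$ is multiplied by $1-s^2$. If $m$ is only a power of $\log(1/\varepsilon)$, that term is unchanged.

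The results are local and assume exact arithmetic. Algorithm 2.1 needs a valid radius $b$, does not decrease $\|F\|$ monotonically, and has not been tested numerically. The lower bound is for deterministic methods and uses dimensions that grow with $m$ and $1/\varepsilon$. The complexity in a fixed dimension is not determined here.
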